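# The Initialization Threshold for Agnostic Learning of Mixed Linear Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed linear regression one fits a list of $k$ linear functions to labeled samples. Under the usual generative model with Gaussian covariates, this can now be done in polynomial time from scratch. Ghosh and Mazumdar (2024) showed that alternating minimization (AM) and expectation maximization (EM) also work without a generative model, provided they start within a dimension-independent radius of the population loss minimizers.

In this paper, we determine how large this radius can be for any efficient statistical query (SQ) algorithm. If the optimal lines are $D$-separated and each explains at least a fraction $\pi_{\min}\ge 1/\mathrm{poly}(k)$ of the data, the critical radius is $\pi_{\min}D/k^{1\pm o(1)}$. Below it, a trimmed version of gradient AM converges in polynomial time. Above it by any fixed power of $k$, reducing the initial error by one percent takes $e^{\Omega(\sqrt d)}$ queries or tolerance $d^{-k^{\Omega(1)}}$. This holds even when the covariates are standard Gaussian and the $k$ lines fit the data exactly. For the recovery of a single line of mass $1/k$, we obtain the same threshold for all polynomial-time algorithms, under a standard lattice assumption.

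## 1. Introduction

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$. In the agnostic formulation of mixed linear regression (Pal et al., 2022), the learner looks for a minimizer $(\theta_1^*,\dots,\theta_k^*)$ of the population *min-loss*
$$\mathcal L(\theta_1,\dots,\theta_k)=\mathbb E_{(x,y)\sim\mathcal D}\ \min_{j\in[k]}\,(y-\langle x,\theta_j\rangle)^2 .$$
In the generative model, the line that produces a label is drawn independently of $x$. In the agnostic model it may depend on $x$ in any way.

The known analyses of AM and EM in this model are local. Pal et al. (2022) start gradient AM within relative distance $O(1/\sqrt d)$ of the minimizers. The main improvement of Ghosh and Mazumdar (2024) is to replace this by $\|\theta_j^{(0)}-\theta_j^*\|\le c_{\mathsf{ini}}\|\theta_j^*\|$, where $c_{\mathsf{ini}}$ is free of $d$ and is tied to a margin condition on the data.

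One might expect initialization to be a need of these two algorithms only. This is so in the generative model, where Cao et al. (2026) locate every line of non-negligible weight in polynomial time with no initialization.

In this paper, we show that in the agnostic model the need is shared by all efficient SQ algorithms, and we find the radius at which it sets in. For balanced clusters this radius is about $1/k^2$ times the separation. An initialization can therefore identify every line unambiguously in parameter space and still be impossible to improve.

### 1.1 Setup and Geometric Parameters

Throughout, $x\sim\mathcal N(0,I_d)$ and $k\ge2$. Let $S_j^*$ be the set of pairs $(x,y)$ on which $\theta_j^*$ has a strictly smaller absolute residual than every other $\theta_l^*$. We use five parameters.

- *Mass:* $\Pr(S_j^*)\ge\pi_{\min}$ for all $j$.
- *Misspecification:* $\min_j|y-\langle x,\theta_j^*\rangle|\le\lambda$ almost surely.
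- *Separation:* $\|\theta_j^*-\theta_l^*\|\ge D$ for all $j\ne l$.
- *Margin $\Delta$ with exception $\zeta$:* with probability at least $1-\zeta$, at most one $j$ has $|y-\langle x,\theta_j^*\rangle|<\Delta$.
- *Initialization radius:* $\|\theta_j^{(0)}-\theta_j^*\|\le r$ for all $j$.

The parameters $\pi_{\min}$, $\lambda$ and $\Delta$ come from Ghosh and Mazumdar (2024), who state the margin without an exceptional event. All lines nearly agree near $x=0$, so $\zeta=0$ forces $\Delta\le\lambda$. Their condition is thus best read as holding on the observed sample, which corresponds to a very small $\zeta$. Our lower bound holds for every $\zeta>0$.

### 1.2 Summary of Contributions

We state the results informally, for small $\lambda$ and $\zeta$.

| Radius measured against | Polynomial time (Theorem 3.1) | Hard for SQ (Theorem 2.1) |
|---|---|---|
| separation $D$ | $r\lesssim \pi_{\min}D\big/\big(k\sqrt{\log(1/\pi_{\min})}\big)$ | $r=\pi_{\min}D/k^{1-o(1)}$ |
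| margin $\Delta$ | $r\lesssim \Delta\big/\sqrt{\log(1/\pi_{\min})}$ | $r=\omega(1)\cdot\Delta$ |

Our main contribution is the right-hand column. One family of instances gives both entries.

The sufficient condition in the second row is essentially the one that Ghosh and Mazumdar (2024, Theorem 2.1) use for gradient AM. No efficient SQ algorithm can therefore relax it by more than $O(\sqrt{\log(1/\pi_{\min})})$.

The first row assumes no margin. A given line agrees with some other line to within $r$ on a set of probability $O(kr/D)$. If this is well below $\pi_{\min}$, we can discard the ambiguous samples. This union bound looks wasteful, because hiding a line takes many coinciding predictions and not just two. We show that it is tight up to $k^{o(1)}$, for all clusters at once.

Theorem 5.1 goes beyond the SQ model. It allows clusters other than the target to be light, and it applies to every polynomial-time algorithm.

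### 1.3 Related Works

In the generative model, local convergence of AM and EM was studied by Yi et al. (2014) and Kwon and Caramanis (2020), among others. Yi et al. also prove NP-hardness for worst-case covariates. Ghosh (2026) extends the agnostic analysis of gradient EM to smooth, strongly convex losses, again under initialization and margin conditions. Self-selection models let the observed line depend on the data through a known rule such as the maximum (Cherapanamjeri et al., 2023; Gaitonde and Mossel, 2024; Kalavasis et al., 2025).

The closest lower bounds are for robust regression. They include SQ bounds for list-decodable regression (Diakonikolas et al., 2021), and for Gaussian covariates with covariate-dependent contamination of the labels (Diakonikolas et al., 2026). There, the outliers that hide the signal may have arbitrary labels. Here every label must lie on one of $k$ separated lines, each of which is heavy and almost known to the learner. We know of no earlier computational lower bound on the initialization radius in this model.

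We borrow several tools. Hiding a direction by moment matching is due to Diakonikolas et al. (2017), and doing so conditionally on a label goes back to Diakonikolas et al. (2019). Lemma A.2 is a self-contained variant of the bounds for singular distributions in Diakonikolas et al. (2023; 2025). We obtain positive quadrature weights by duality, as in Mhaskar et al. (2001). Integer grids are the classical source of point sets with many collinear tuples. Trimming for mixed regression appears in Shen and Sanghavi (2019), and geometrically decaying subgradient steps in Goffin (1977).

### 1.4 Organization

Section 2 states the lower bound and Section 3 the matching algorithm. Section 4 sketches both proofs. Section 5 treats general polynomial-time algorithms, and Section 6 lists open problems. Complete proofs are in Appendices A–C.

### 1.5 Notation

We write $\|\cdot\|$ for the Euclidean norm, $[k]=\{1,\dots,k\}$, and $\varphi$ for the standard normal density. We often use the bound $\Pr(|\langle x,u\rangle|\le t)\le t/\|u\|$.

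## 2. Lower Bound on the Initialization Radius

### 2.1 Statistical Query Algorithms

An SQ algorithm (Kearns, 1998) adaptively submits measurable functions $\phi:\mathbb R^{d+1}\to[-1,1]$. For each, an oracle returns some number within a *tolerance* $\tau$ of $\mathbb E_{\mathcal D}\phi$. Tolerance $\tau$ models the accuracy of about $\tau^{-2}$ samples. Gradient AM and gradient EM use the data only through averages, so they have natural SQ implementations.

### 2.2 Theoretical Guarantees

**Theorem 2.1 (SQ lower bound).** *Let $\eta,\zeta\in(0,1)$ and $r>0$. Let $m\ge1$, $k$ and $d$ be integers with $d\ge k\ge(40m)^{5000/\eta^2}$, and let $0<\pi_{\min}\le 1/(2k)$. There are an initialization $\{\theta_j^{(0)}\}_{j=1}^k$ and a family of distributions $\{\mathcal D_v\}$, each with the following properties.*

*(a) We have $x\sim\mathcal N(0,I_d)$ and $\lambda=0$. The minimizer of $\mathcal L$ is unique up to order, and every cluster has mass at least $\pi_{\min}$.*

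*(b) The initialization radius is $r$. All pairwise distances and all norms of the $\theta_j^*$ are at least $D=rk^{1-\eta}/\pi_{\min}$.*

*(c) The margin is $\Delta=r/(40m)^{17}$, with exception $\zeta$.*

*Consider any SQ algorithm that makes at most $e^{\sqrt d/6}$ queries of tolerance at least $d^{-m/10}$ and outputs $\hat\theta_1,\dots,\hat\theta_k$. For some $v$ and some valid oracle for $\mathcal D_v$, with probability at least $1-e^{-\sqrt d/20}$,*
$$\min_{l\in[k]}\|\hat\theta_l-\theta_1^*\|\ge0.99\,r\qquad\text{and}\qquad\mathcal L(\hat\theta_1,\dots,\hat\theta_k)\ge\frac{\pi_{\min}^3r^2}{9k^2}.$$

The proof is in Appendix A. We have not optimized the constants.

**Remark 2.2 (Choice of parameters).** For fixed $\eta$ we may take $m=k^{\Omega(1)}$. For $\eta=(\log k)^{-1/3}$ we may still let $m\to\infty$, as slowly as we like. This rules out polynomially many queries of inverse-polynomial tolerance and gives both hardness entries of the table.

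**Remark 2.3 (The parameter $c_{\mathsf{ini}}$).** By (b), the initialization condition of Ghosh and Mazumdar holds with $c_{\mathsf{ini}}=\pi_{\min}/k^{1-\eta}$. Their margin condition involves the product $c_{\mathsf{ini}}\max_j\|\theta_j^*\|$. Add one long known vector to all lines, and its prediction to $y$. This leaves the problem unchanged and lets us take that product to be at most $2r$. So (c) compares directly with their hypothesis.

**Remark 2.4 (The barrier is computational).** When $\lambda=0$, a vector that fits more than $k(d-1)$ samples exactly shares $d$ of them with some $\theta_j^*$, and hence equals it almost surely. Exhaustive search therefore recovers all lines from $O(kd/\pi_{\min})$ samples.

**Remark 2.5 (Noise).** Lattice reduction, which is not an SQ method, can exploit noiseless labels (Song et al., 2021). We do not claim that the noiseless instance resists it. However, the bound on parameter error persists if we add independent noise uniform on $[-\lambda,\lambda]$, because each query can be averaged over the noise. By (3) below, every minimizer of the noisy loss has a line within $6k\lambda\pi_{\min}^{-3/2}$ of each $\theta_j^*$.

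## 3. A Matching Algorithm

### 3.1 Trimmed Gradient AM Algorithm

We change gradient AM in two ways. A sample is given to line $j$ only if no other initial line comes close to explaining it. The gradient is then taken for the absolute loss.

> **Algorithm 1: Trimmed gradient AM for line $j$**
>
> 1. **Input:** $\{\theta_l^{(0)}\}_{l=1}^k$, the parameters $r,\lambda,\pi_{\min}$, and an accuracy $\varepsilon\in(0,r/2)$.
> 2. Set $s=\lambda+r\sqrt{2\log(2^{11}k/\pi_{\min}^4)}$, $\ \kappa=\pi_{\min}^2/64$ and $R_t=r(1-\kappa^2/32)^t$.
> 3. **Partition:** let $E_j=\{(x,y):|y-\langle x,\theta_l^{(0)}\rangle|>s\text{ for all }l\ne j\}$.
> 4. **Gradient step:** for $t=0,1,\dots$, while $R_t>\max\{\varepsilon,32\lambda/\pi_{\min}\}$, draw $n'$ fresh samples and set
> $$\theta_j^{(t+1)}=\theta_j^{(t)}-\frac{\kappa R_t}{8n'}\sum_{i:(x_i,y_i)\in E_j}\operatorname{sign}\big(\langle x_i,\theta_j^{(t)}\rangle-y_i\big)\,x_i .$$
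> 5. **Output:** the last iterate.

### 3.2 Theoretical Guarantees

**Theorem 3.1 (Trimmed gradient AM).** *Let $\theta_1^*,\dots,\theta_k^*$ be any list with misspecification $\lambda$ and initialization radius $r$. Fix $j$ with $\Pr(|y-\langle x,\theta_j^*\rangle|\le\lambda)\ge\pi_{\min}$. Suppose that either*

*(i) the separation satisfies $D\ge8ks/\pi_{\min}$, or*

*(ii) the margin satisfies $\Delta>2s$, with exception $\zeta\le\pi_{\min}/4$.*

*Algorithm 1 stops after $T=O(\pi_{\min}^{-4}\log(r/\varepsilon))$ steps. There is a universal constant $C$ such that, if $n'\ge Cd\,\pi_{\min}^{-4}\log(2d(T+1)/\delta)$, then with probability at least $1-\delta$,*
$$\|\theta_j^{(T)}-\theta_j^*\|\le\max\{\varepsilon,\,32\lambda/\pi_{\min}\}.$$
*The same accuracy is attained with $dT$ statistical queries of tolerance $\kappa^2/(2d)$.*

The proof is in Appendix B.

**Discussion and comparison of the two theorems.** For $\lambda\le r$ and $1/\mathrm{poly}(k)\le\pi_{\min}\le1/(2k)$, condition (i) reads $r\lesssim\pi_{\min}D/(k\sqrt{\log k})$. Both theorems hold in the SQ model. Together they place the critical radius at $\pi_{\min}D/k^{1\pm o(1)}$.

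## 4. Proof Sketches

### 4.1 Lower Bound (Theorem 2.1)

Take $r=1$. Each line is a known vector plus a known multiple of a hidden unit vector $v$. Given the label and the known part of the predictions, each line proposes one value for the hidden coordinate $\xi=\langle v,x\rangle$. When $\mathrm{poly}(m)$ lines have nearly equal known parts, these values can serve as the nodes of a quadrature rule for the Gaussian. We select lines according to the quadrature weights. The first $m$ conditional moments of $\xi$ are then Gaussian, and $v$ is hidden.

Three obstacles remain.

1. *Many predictions rarely coincide.* We use bundles of lines whose known parts are collinear in parameter space. A single slab condition on $x$ then brings a whole bundle together.
2. *Outer quadrature nodes have tiny weight,* whereas every line must be heavy. We give each bundle two sides. When the label is near one side, all its lines receive substantial weight, and the other side restores the moments.
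3. *Every line must lie in $k^{1-o(1)}$ bundles with nearly disjoint slabs.* A grid has enough collinear tuples, but many of them are parallel and so share a slab. We use a projective image of a grid, in which $k^{2-o(1)}$ bundles have distinct directions.

Each line then collects mass $k^{1-o(1)}r/D$, as required.

### 4.2 Trimmed Gradient AM (Theorem 3.1)

Trimming keeps mass $\pi_{\min}/2$ from line $j$ and only $O(\pi_{\min}^4)$ from the others. By Gaussian anti-concentration, the former contributes $\Omega(\pi_{\min}^2)$ to the gradient along the error direction. By Cauchy–Schwarz, the latter cannot cancel it.

## 5. Hardness Beyond Statistical Queries

A *continuous LWE* (CLWE) sample in dimension $n$ is a pair
$$\big(z,\ (\sqrt n\langle v,z\rangle+\nu)\bmod1\big),\qquad z\sim\mathcal N(0,I_n),\quad \nu\sim\mathcal N(0,n^{-2A'}),$$
where $v$ is a uniformly random unit vector shared by all samples. The CLWE assumption says that, for every constant $A'\ge1$, no polynomial-time algorithm distinguishes such samples, with constant advantage, from samples whose second entry is uniform and independent of $z$. Bruna et al. (2021) derive it from the quantum hardness of approximating worst-case lattice problems within polynomial factors.

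**Theorem 5.1.** *Fix $\eta\in(0,1)$ and $A\ge4$. Consider instances in dimension $d\le k$ with a list $\theta_1^*,\dots,\theta_k^*$ satisfying*
$$D=1,\qquad\lambda=k^{-A},\qquad r=k^{-2+\eta},\qquad\Pr(|y-\langle x,\theta_1^*\rangle|\le\lambda)\ge1/k .$$
*Under the CLWE assumption, no $\mathrm{poly}(k)$-time algorithm outputs, with probability $2/3$ on every such instance, $k$ vectors one of which is within $rk^{-\eta}$ of $\theta_1^*$.*

The proof is in Appendix C. As in Theorem 3.1, the list need only fit the data to within $\lambda$, and only the target line need be heavy. If $r$ is instead a small multiple of $k^{-2}/\sqrt{\log k}$, Algorithm 1 reaches error $32k^{1-A}$. So the exponent $2$ is sharp for this task.

## 6. Conclusion and Open Problems

Without a generative model, efficient SQ learning of mixed linear regression needs an initialization of radius $\pi_{\min}D/k^{1\pm o(1)}$, and this radius suffices. Several questions remain. What is the exact $k^{o(1)}$ factor? Is the factor $\sqrt{\log(1/\pi_{\min})}$ in the margin condition needed? Can Theorem 5.1 be proved with all clusters heavy, as they are in Theorem 2.1?

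## A. Proof of Theorem 2.1

By scaling the labels we may take $r=1$. Put
$$H=1000m^2,\qquad M=2H^2\le(40m)^4 .$$
Let $\mathcal C$ be the set of the $M$ odd integers in $(-M,M)$. A *type* is a pair $i=(\sigma,c)\in\{0,1\}\times\mathcal C$, and $\sigma$ is its *side*. Call a probability law $\nu$ on $\mathbb R$ *flat* if its first $m$ moments are those of $\mathcal N(0,1)$ and $\int e^{\xi^2/4}\,d\nu(\xi)\le M$.

We use two lemmas, proved in Section A.5.

**Lemma A.1 (Selection rule).** *Suppose the reals $O_0,O_1$ and $\{o_i\}$ satisfy*
$$\frac2H\le|O_0-O_1|\le\frac3H,\qquad|o_{(\sigma,c)}-O_\sigma|\le\frac1{MH}.\tag{1}$$
*There are functions $q_i:\mathbb R\to[0,1/(4M)]$, jointly Borel in their argument and in these reals, with the following property. Draw $\xi\sim\mathcal N(0,1)$. With probability $q_i(\xi)$, select $i=(\sigma,c)$ and set $Y=o_i+\xi/c$. With the remaining probability, which is at least $1/2$, set $Y=\bot$. Then:*

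1. *Each type is selected with probability at least $M^{-4}$.*
2. *The conditional law of $\xi$ given $Y$ is almost surely flat.*
3. *If $i$ is selected, then $|\xi|\le M$, and $|Y-o_{i'}-\xi/c'|\ge1/(4M^4)$ for every type $i'=(\sigma',c')\ne i$.*

**Lemma A.2 (Hidden direction).** *Let $(W,\xi)$ be a random pair such that the law of $\xi$ given $W$ is almost surely flat, and let $d'\ge M^9$. For a unit vector $v\in\mathbb R^{d'}$, let $P_v$ be the law of $(W,\xi v+z^\perp)$, where $z^\perp$ is an independent standard Gaussian on $v^\perp$. Let $P_0$ be the law of $(W,z)$ with $z\sim\mathcal N(0,I_{d'})$ independent of $W$. For every measurable $\phi$ with $|\phi|\le1$, and for uniform $v$,*
$$\Pr_v\big(|\mathbb E_{P_v}\phi-\mathbb E_{P_0}\phi|>d'^{-m/8}\big)\le e^{-\sqrt{d'}/3}.$$

### A.1 Many Bundles in Distinct Directions

Set $L=9M^2$, $\ell=\lceil15/\eta\rceil$ and $B=\lfloor k^{1/(\ell+8)}\rfloor$. Then $\ell\ge16$ and $12\ell(\ell+8)\le5000/\eta^2$, so $k\ge M^{3\ell(\ell+8)}$. Hence
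$$M^{3\ell}\le B,\qquad B^{\ell+8}\le k\le B^{\ell+9}.\tag{2}$$

For a type $i=(\sigma,c)$ let $b_i=B+\sigma L+c$. These are distinct integers in $[B/2,2B]$. For $\alpha,\beta\in\{0,\dots,B-1\}^\ell$, define vectors in $\mathbb R^{\ell+1}$ by
$$u=(1,\alpha-B\beta),\qquad a_i=(0,\beta)+\frac u{b_i}=\frac{\big(1,\ \alpha+(\sigma L+c)\beta\big)}{b_i}.$$
The $2M$ collinear points $a_i$ form a *bundle* $e$, with direction $u_e=u$. We record three facts.

- The vector $\alpha-B\beta$ determines $(\alpha,\beta)$. So the $B^{2\ell}$ directions are pairwise non-parallel integer vectors. They satisfy $1\le\|u_e\|\le B^3$.
- For a fixed type, each coordinate of $\alpha+(\sigma L+c)\beta$ takes at most $2LB$ values. So there are at most $2M(2LB)^\ell\le B^{\ell+1}$ points in total.
- The first coordinate of a point determines its type. Points of different types are at least $1/(4B^2)$ apart. Distinct points of one type are at least $1/(2B)$ apart. Every point has norm at least $1/(2B)$.

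As long as some point lies in fewer than $B^{\ell-1}$ bundles, delete it together with those bundles. This deletes fewer than $B^{\ell+1}B^{\ell-1}=B^{2\ell}$ bundles. We are left with a nonempty family $\mathcal E$ of bundles on a point set $\mathcal P$, in which every point lies in at least $B^{\ell-1}$ bundles. Note that $|\mathcal P|<k$.

### A.2 Disjoint Slabs

Put
$$w=\pi_{\min}B^{5-\ell},\qquad\Lambda=\frac{B(B+L)}{LHw}.$$
For $e\in\mathcal E$, let $A_e$ be the set of $g\in\mathbb R^{\ell+1}$ satisfying:

- (S1) $\langle u_e,g\rangle\in[2w,3w]$;
- (S2) $\langle u_{e'},g\rangle\notin[2w,3w]$ for every other $e'\in\mathcal E$;
- (S3) $\Lambda|\langle a-a',g\rangle|\ge3M$ for all $a\in e$ and $a'\in\mathcal P\setminus e$.

These sets are disjoint. We claim that a standard Gaussian $g$ has $\Pr(g\in A_e)\ge w/(6B^3)$.

Since $3w\le1/2$ and $\varphi(1/2)>1/3$, (S1) has probability at least $w/(3B^3)$.

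If $u,u'$ are linearly independent integer vectors, their Gram determinant is at least $1$. The pair $(\langle u,g\rangle,\langle u',g\rangle)$ then has density at most $1/6$. So (S1) holds and (S2) fails with probability at most $B^{2\ell}w^2/6$.

Next let $a\in e$ and $a'\in\mathcal P\setminus e$ have types $i$ and $i'$. The line through $e$ has exactly one point with first coordinate $1/b_{i'}$, and that point belongs to $e$. So the integer vector $u'=b_ib_{i'}(a-a')$ is linearly independent of $u_e$. If this pair violates (S3), then
$$|\langle u',g\rangle|\le12MB^2/\Lambda\le12MLHw.$$
There are at most $2MB^{\ell+1}$ pairs. Hence (S1) holds and (S3) fails with probability at most $8M^2LHB^{\ell+1}w^2\le B^{2\ell}w^2/6$.

Finally, $B^{2\ell}w=\pi_{\min}B^{\ell+5}\le1/(2B^3)$, by (2) and $\pi_{\min}\le1/(2k)$. The two failure probabilities add up to at most $w/(6B^3)$, which proves the claim.

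For $g\in A_e$, where $e$ comes from $(\alpha,\beta)$, define
$$o_i=\Lambda\langle a_i,g\rangle,\qquad O_\sigma=\Lambda\langle(0,\beta),g\rangle+\frac{\Lambda\langle u_e,g\rangle}{B+\sigma L}.$$
These satisfy (1). Indeed, $O_0-O_1=\langle u_e,g\rangle/(Hw)\in[2/H,3/H]$, and
$$|o_i-O_\sigma|=\frac{\Lambda\langle u_e,g\rangle\,|c|}{b_i(B+\sigma L)}\le\frac{3B(B+L)}{LH}\cdot\frac{2M}{B^2}\le\frac{9M}{LH}=\frac1{MH}.$$

### A.3 The Instance

Write $x=(x_0,g,z)\in\mathbb R\times\mathbb R^{\ell+1}\times\mathbb R^{d'}$, where $d'=d-\ell-2\ge d/2\ge M^9$. Let $\Gamma=\max\{D,k^2/\zeta\}$. For a unit vector $v\in\mathbb R^{d'}$, the $k$ lines are:

- $(0,\Lambda a,v/c)$, for each $a\in\mathcal P$ of type $(\sigma,c)$;
- the *fillers* $(j\Gamma,0,0)$, for $1\le j\le k-|\mathcal P|$.

Let $\theta_1^*$ be a line with $c=1$. The initialization is obtained by setting the last block of every line to zero. It does not depend on $v$, and its radius is $1$.

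To sample from $\mathcal D_v$, draw $x\sim\mathcal N(0,I_d)$ and an independent uniform filler index $j$. If $g\in A_e$ for some $e$, run the rule of Lemma A.1 with $\xi=\langle v,z\rangle$ and the offsets of Section A.2. Otherwise set $Y=\bot$. The label is $y=Y$ if $Y\ne\bot$, and $y=j\Gamma x_0$ if $Y=\bot$. In both cases $y$ is exactly the prediction of the chosen line, so the list has zero loss and $\lambda=0$.

**Mass.** Distinct lines make distinct predictions almost surely. So the mass of a cluster is the probability that its line is chosen. A filler has mass at least $1/(2k)\ge\pi_{\min}$. Every other line has mass at least
$$B^{\ell-1}\cdot\frac w{6B^3}\cdot M^{-4}\ge wB^{\ell-5}=\pi_{\min}.$$

**Uniqueness.** Suppose that $\theta_1,\dots,\theta_k$ are all at distance at least $\rho>0$ from $\theta_j^*$. The event $\min_l|\langle x,\theta_l-\theta_j^*\rangle|\le\pi_{\min}\rho/(2k)$ has probability at most $\pi_{\min}/2$. Removing it from $S_j^*$ gives
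$$\mathcal L(\theta_1,\dots,\theta_k)\ge\frac{\pi_{\min}^3\rho^2}{8k^2}.\tag{3}$$
So a list of zero loss contains every $\theta_j^*$. This proves (a).

**Separation.** Distances and norms that involve a filler are at least $\Gamma\ge D$. By (2), all others are at least
$$\frac\Lambda{4B^2}\ge\frac1{4LHw}\ge\frac{B^{\ell-6}}{\pi_{\min}}\ge\frac{k^{1-15/(\ell+9)}}{\pi_{\min}}\ge D .$$
This proves (b).

**Margin.** Outside an event of probability $k^2/\Gamma\le\zeta$, the prediction of each filler is at distance at least $1$ from every other prediction. Suppose now that $g\in A_e$ and a point of $e$ is selected. By Lemma A.1, the other lines of $e$ have residual at least $1/(4M^4)\ge(40m)^{-17}$. By (S3), the lines of $\mathcal P\setminus e$ have residual at least $3M-2|\xi|\ge M$. This proves (c).

### A.4 The Query Lower Bound

Let $W=(x_0,g,Y,j)$. The law of $(W,\xi)$ does not depend on $v$, and $z-\xi v$ is independent of this pair. Given $W$, the law of $\xi$ is flat. This follows from Lemma A.1 when $g$ lies in some $A_e$, and otherwise the law is $\mathcal N(0,1)$. The sample $(x,y)$ is a function of $(W,z)$ that does not involve $v$. So Lemma A.2 applies to every query.

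Let the oracle answer $\mathbb E_{P_0}\phi$ whenever this is valid, and the true mean otherwise. Fix the randomness of the algorithm. Consider its run when all answers come from $P_0$. The queries and the output of this run do not depend on $v$.

Now draw $v$ uniformly. Since $d'^{-m/8}\le d^{-m/10}$, the actual run coincides with this one except with probability
$$e^{\sqrt d/6}\,e^{-\sqrt{d'}/3}\le e^{-\sqrt d/15}.$$

For a fixed unit vector $\hat u$, we have $|\langle\hat u,v\rangle|\le0.1$ except with probability $2e^{-d'/200}$. In that case every multiple of $\hat u$ is at distance more than $0.99$ from $v$. We apply this to the last blocks of the $k$ outputs, recalling that the last block of $\theta_1^*$ is $v$.

The total failure probability is at most $e^{-\sqrt d/15}+2ke^{-d/400}\le e^{-\sqrt d/20}$. Averaging over the randomness of the algorithm and then fixing $v$ gives the bound on the parameter error. The bound on the loss follows from (3) with $\rho=0.99$. ∎

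### A.5 Proofs of Auxiliary Lemmas

**Lemma A.3 (Quadrature).** *Let $1/H\le|\delta|\le4/H$. For $c\in\mathcal C$, let $\xi_c$ satisfy $|\xi_c-c\delta|\le|\delta|$, and let $\xi_c'\in\mathbb R$ be arbitrary. There are weights $\omega_c\in[0,1]$ such that, for every $f=p\varphi$ with $p$ a polynomial of degree at most $m$,*
$$\int f=H^{-3}\sum_cf(\xi_c')+\sum_c\omega_cf(\xi_c).$$

*Proof.* Since $\mathcal C$ is symmetric, we may assume $\delta>0$. Norms in this proof are with respect to Lebesgue measure. We first bound such an $f$ with $\|f\|_1=1$.

The functions $p\varphi$ form the span of the first $m+1$ Hermite functions. These are eigenfunctions of $-d^2/d\xi^2+\xi^2$, with eigenvalues $1,3,\dots,2m+1$. Therefore
$$\|f'\|_2^2+\|\xi f\|_2^2\le(2m+1)\|f\|_2^2 .$$
We also have $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ and $\|f\|_2^2\le\|f\|_\infty$. Together these give
$$\|f\|_2^2\le\|f\|_\infty\le\sqrt{2m+1}.$$
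As $f'$ has at most $m+1$ zeros, $\|f'\|_1\le2(m+1)\|f\|_\infty\le11m^2$. By Cauchy–Schwarz,
$$\int_{|\xi|>R}|f|\le\sqrt{2/R}\,\|\xi f\|_2\le\sqrt{11m^2/R}.$$

The intervals $[(c-1)\delta,(c+1)\delta]$ tile $[-R,R]$ with $R=M\delta\ge2H$, and each contains its node $\xi_c$. So for both $F=f$ and $F=|f|$,
$$\Big|\int F-2\delta\sum_cF(\xi_c)\Big|\le22\delta m^2+\sqrt{11m^2/(2H)}<\frac15 .$$
Moreover $H^{-3}\sum_c|f(\xi_c')|\le2\sqrt{2m+1}/H<1/20$.

Define the linear functional
$$\Psi(f)=\int f-2\delta\sum_cf(\xi_c)-H^{-3}\sum_cf(\xi_c').$$
By homogeneity, we have shown that $|\Psi(f)|\le\frac14\|f\|_1\le2\delta\sum_c|f(\xi_c)|$ for all $f=p\varphi$. By the Hahn–Banach theorem, $\Psi(f)=2\delta\sum_c\psi_cf(\xi_c)$ for some $\psi_c\in[-1,1]$. Take $\omega_c=2\delta(1+\psi_c)$. ∎

**Proof of Lemma A.1.** For $i=(\sigma,c)$, define the node $\xi_i(y)=c(y-o_i)$. It is the value of $\xi$ at which type $i$ gives the label $y$. Let $I_\sigma$ be the closed interval of length $1/M$ centered at $O_\sigma$. The two intervals are disjoint.

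Let $y\in I_\sigma$. By (1), the nodes of side $\sigma$ lie in $[-1,1]$. Put $\delta=y-O_{1-\sigma}$, so that $1/H\le|\delta|\le4/H$. The nodes of side $1-\sigma$ satisfy $|\xi_i(y)-c\delta|\le1/H\le|\delta|$, and in particular they lie in $[-M,M]$. Lemma A.3 gives weights $\omega_i(y)\in[0,1]$, equal to $H^{-3}$ on side $\sigma$, such that
$$\nu_y=\sum_i\omega_i(y)\,\varphi(\xi_i(y))\,\mathrm{Dirac}_{\xi_i(y)}$$
is a probability law with the first $m$ moments of $\mathcal N(0,1)$. It is flat, since $\int e^{\xi^2/4}d\nu_y\le2M\varphi(0)\le M$.

Among the admissible weight vectors we choose the one of least Euclidean norm. It is a Borel function of the nodes, being a pointwise limit of minimizers of quadratically penalized problems, which are continuous in the nodes.

Remove from $I_0\cup I_1$ every $y$ at which two nodes are closer than $1/(4M^3)$, and call the rest $J$. Two nodes with the same $c$ are always at least $1/H$ apart. For $c\ne c'$, the difference of the nodes is affine in $y$ with slope at least $2$ in absolute value, so the pair removes length at most $1/(4M^3)$. There are at most $2M^2$ pairs. Hence $J\cap I_\sigma$ has length at least $1/(2M)$.

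Set $\omega_i=0$ outside $J$, and define
$$q_i(\xi)=\frac{\omega_i(o_i+\xi/c)}{4M|c|}.$$
For any Borel $F\ge0$, the substitution $y=o_i+\xi/c$ gives
$$\mathbb E\big[F(Y,\xi)\,\mathbf 1\{i\text{ selected}\}\big]=\frac1{4M}\int_JF(y,\xi_i(y))\,\omega_i(y)\,\varphi(\xi_i(y))\,dy.\tag{4}$$

*Claim 1.* Take $F=1$ and restrict the integral to $I_\sigma$, where $\varphi(\xi_i(y))\ge1/5$. Type $i$ is selected with probability at least $1/(40M^2H^3)\ge M^{-4}$.

*Claim 2.* Summing (4) over $i$ shows that the law of $\xi$ given $Y=y$ is $\nu_y$. The unconditional law of $\xi$ is Gaussian, so by subtraction its law given $Y=\bot$ also has the first $m$ Gaussian moments. That law has density at most $2\varphi$, so it is flat.

*Claim 3.* If $i$ is selected, then $Y\in J$ and $\xi=\xi_i(Y)\in[-M,M]$. Also $Y-o_{i'}-\xi/c'=(\xi_{i'}(Y)-\xi_i(Y))/c'$, which is at least $1/(4M^4)$ in absolute value. ∎

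**Proof of Lemma A.2.** Put $\tau=d'^{-m/8}$. Let $U$ be the set of unit vectors $v$ with $\mathbb E_{P_v}\phi-\mathbb E_{P_0}\phi>\tau$, and let $\mu$ be its measure. It suffices to show that $\mu\le\frac12e^{-\sqrt{d'}/3}$, since the same then holds for $-\phi$. Assume $\mu>0$.

Fix $W$ and let $\nu$ be the conditional law of $\xi$. Let $h_l$ be the orthonormal Hermite polynomials, and put $\hat\nu_l=\int h_l\,d\nu$. Then $\hat\nu_l=0$ for $1\le l\le m$. Cramér's inequality states that $|h_l(\xi)|\le1.09\,e^{\xi^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). So $\hat\nu_l^2\le2M^2$ for all $l$.

For $z=\xi v+z^\perp$ and $a\in\mathbb R^{d'}$, the Hermite generating function gives
$$\mathbb E\,e^{\langle a,z\rangle-\|a\|^2/2}=\sum_l\hat\nu_l\,\frac{\langle a,v\rangle^l}{\sqrt{l!}} .$$
Comparing coefficients, $\mathbb E\,h_{\mathbf j}(z)=\hat\nu_l\sqrt{l!/\mathbf j!}\;v^{\mathbf j}$ for each multi-index $\mathbf j$ of degree $l$.

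Let $Q_W$ be the law of $z$ when $v$ is uniform on $U$. Let $t=\langle v,v'\rangle$, with $v,v'$ independent and uniform on $U$. The squares of the nonconstant Hermite coefficients of $Q_W$ sum to
$$\sum_{l>m}\hat\nu_l^2\,\mathbb E\,t^l\ \le\ \Sigma:=2M^2\,\mathbb E\frac{|t|^{m+1}}{1-|t|}.$$

The event $|t|\le d'^{-1/4}$ contributes at most $4M^2d'^{-1/4}\tau^2\le\tau^2/2$ to $\Sigma$. A coordinate of a uniform unit vector has density at most $\sqrt{d'}(1-t^2)^{(d'-3)/2}$, and the density of $t$ is at most $1/\mu$ times this. Using $1/(1-|t|)\le2/(1-t^2)$ on the complementary event, we get
$$\Sigma\le\frac{\tau^2}2+\frac{8M^2\sqrt{d'}}{\mu}\exp\Big(-\frac{d'-5}{2\sqrt{d'}}\Big).\tag{5}$$

In particular $\Sigma$ is finite. Let $f_W\in L^2(\mathcal N(0,I_{d'}))$ have the Hermite coefficients of $Q_W$. The signed measure with Gaussian density $f_W$ has the same moments as $Q_W$. Both have exponential moments, so they coincide. By the definition of $U$ and Cauchy–Schwarz,
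$$\tau\le\mathbb E_{P_0}\big[\phi(W,z)\,(f_W(z)-1)\big]\le\sqrt\Sigma .$$
Combining this with (5),
$$\mu\le16M^2\,d'^{\,1/2+m/4}\exp\Big(-\frac{d'-5}{2\sqrt{d'}}\Big)\le\frac12e^{-\sqrt{d'}/3}.$$
The last step uses $m\le M\le d'^{1/9}$ and $M\ge2\cdot10^6$. ∎

## B. Proof of Theorem 3.1

**The trimmed set.** Let $\mathcal G$ be the event that $|\langle x,\theta_l^{(0)}-\theta_l^*\rangle|\le s-\lambda$ for all $l$. By the Gaussian tail bound, $\Pr(\mathcal G^c)\le\pi_{\min}^4/2^{10}$. On $E_j\cap\mathcal G$, every $\theta_l^*$ with $l\ne j$ has residual greater than $\lambda$. So $|y-\langle x,\theta_j^*\rangle|\le\lambda$ there, almost surely.

Conversely, consider a sample in $\mathcal G$ with $|y-\langle x,\theta_j^*\rangle|\le\lambda$. In case (i), it lies in $E_j$ unless $|\langle x,\theta_j^*-\theta_l^*\rangle|\le2s$ for some $l\ne j$. That event has probability at most $2ks/D\le\pi_{\min}/4$. In case (ii), it lies in $E_j$ unless the margin fails. In both cases,
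$$p:=\Pr(E_j\cap\mathcal G)\ge\pi_{\min}/2.$$

**The population gradient.** Let $V(\theta)=\mathbb E[\mathbf 1_{E_j}\operatorname{sign}(\langle x,\theta\rangle-y)\,x]$ and $h=\theta-\theta_j^*$. Note that $\|V(\theta)\|\le1$. On $E_j\cap\mathcal G$,
$$\operatorname{sign}(\langle x,\theta\rangle-y)\,\langle x,h\rangle\ge|\langle x,h\rangle|-2\lambda .$$
Anti-concentration gives
$$\mathbb E\big[\mathbf 1_{E_j\cap\mathcal G}|\langle x,h\rangle|\big]\ge\|h\|\int_0^p(p-t)\,dt=\frac{p^2\|h\|}2.$$
We bound the contribution of $\mathcal G^c$ by Cauchy–Schwarz. For $\|h\|\ge16\lambda/\pi_{\min}$ this gives
$$\langle V(\theta),h\rangle\ge\frac{p^2}2\|h\|-2\lambda p-\frac{\pi_{\min}^2}{32}\|h\|\ge\Big(\frac{p^2}4-\frac{\pi_{\min}^2}{32}\Big)\|h\|\ge2\kappa\|h\|.$$

**Contraction.** Suppose that each step uses an estimate of $V$ with error at most $\kappa$. We show by induction that $h_t=\theta_j^{(t)}-\theta_j^*$ satisfies $\|h_t\|\le R_t$. This holds for $t=0$.

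If $\|h_t\|\le R_t/2$, then $\|h_{t+1}\|\le R_t/2+\kappa R_t/4\le R_{t+1}$. Otherwise $\|h_t\|>R_t/2>16\lambda/\pi_{\min}$, and
$$\|h_{t+1}\|^2\le R_t^2-2\cdot\frac{\kappa R_t}8\cdot\frac{\kappa R_t}2+4\Big(\frac{\kappa R_t}8\Big)^2=\Big(1-\frac{\kappa^2}{16}\Big)R_t^2\le R_{t+1}^2 .$$
The stopping rule now gives the stated accuracy and number of steps.

**Estimating the gradient.** Each coordinate of the random vector that defines $V$ is bounded in absolute value by the corresponding coordinate of $x$. It is therefore sub-Gaussian with a constant parameter. By a union bound, the stated $n'$ gives error at most $\kappa/\sqrt d$ in all coordinates and steps, with probability $1-\delta$.

In the SQ model, clip each coordinate at $K=\sqrt d/\kappa$ and divide by $K$. Clipping changes the mean by at most $1/(4K)$. After rescaling, tolerance $\kappa^2/(2d)$ adds at most $\kappa/(2\sqrt d)$. The error per coordinate is again at most $\kappa/\sqrt d$. ∎

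## C. Proof of Theorem 5.1

Given CLWE samples in a large dimension $n$, put
$$k=\lceil n^{4/\eta}\rceil,\qquad N=\Big\lfloor\frac{k-2}{2n}\Big\rfloor,\qquad w=\frac r{\sqrt n}.$$
Choose the constant $A'$ so that $n^{-A'}\le\lambda/n$. Write $x=(x_0,g,z')\in\mathbb R\times\mathbb R^N\times\mathbb R^n$, and let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. The $k$ lines are:

- $\theta_1^*=(0,0,rv)$;
- $(0,-Je_l,rv)$, for $l\in[N]$ and integers $J$ with $1\le|J|\le n$;
- $(j,0,0)$, for $1\le j\le k-1-2nN$.

They are $1$-separated. Setting the last block to zero gives a known initialization of radius $r$.

**Generating a sample.** Draw $x_0$ and $g$ from the standard Gaussian. If no coordinate of $g$ lies in $[w,(1+1/n)w]$, draw a standard Gaussian $z'$ and set $y=x_0$.

Otherwise let $g_l$ be the first such coordinate, and put $\rho=g_l/w$. Draw CLWE samples $(z,t)$, with $t\in[0,1)$, and accept each with probability $e^{-(\rho^2-1)\|z\|^2/2}$ until one is accepted. The acceptance rate is $\rho^{-n}\ge1/e$, and the accepted $z$ has law $\mathcal N(0,\rho^{-2}I_n)$. Set $z'=\rho z$ and $y=g_lt$.

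In both cases $z'$ is standard Gaussian given $(x_0,g)$, so $x$ is standard Gaussian. In the second case, with $J=\lfloor\sqrt n\langle v,z\rangle+\nu\rfloor$,
$$y=r\langle v,z'\rangle-Jg_l+g_l\nu .$$
We have $|J|\le n$ and $|g_l\nu|\le\lambda$ except with probability $e^{-\Omega(n)}$. Replacing $y$ by $x_0$ on the exceptional event gives a distribution with misspecification $\lambda$. Polynomially many samples from the two distributions are at total variation distance $o(1)$.

**Mass.** The second case has probability $\Omega(Nw/n)$. Given this case, $J=0$ with probability $\Omega(1/\sqrt n)$. So $\theta_1^*$ fits to within $\lambda$ with probability $\Omega(kr/n^3)=\Omega(n/k)$, which exceeds $1/k$ for large $n$.

**The distinguisher.** Run the supposed algorithm, stopping it at its time bound. Divide the last block of each output by $r$ to get $k$ candidates $\hat v$. Accept if, for some candidate, $t-\sqrt n\langle\hat v,z\rangle$ is within $1/10$ of an integer on each of $n$ fresh samples.

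On CLWE samples, some candidate has $\|\hat v-v\|\le k^{-\eta}\le n^{-4}$ with probability at least $2/3-o(1)$. That candidate passes the test with probability $1-o(1)$. If $t$ is uniform and independent of $z$, we accept with probability at most $k5^{-n}=o(1)$. This contradicts the CLWE assumption. ∎
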